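# Unsupervised Speech Recognition Is Learnable without Phoneme Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (ASR-U) asks for a recognizer trained on speech and text that are never paired. Existing learnability theorems assume that the speech has already been cut into phonemes, although finding the cuts is a central difficulty in practice. We prove that the boundaries are not needed. Each phoneme may emit a segment of any bounded length, with an arbitrary joint law on an arbitrary feature space, and only the concatenation is observed. For hidden Markov languages with an invertible transition matrix, the rank condition that suffices with boundaries also suffices without them, for almost every law of sentence length on a wide enough range. It then identifies *every* acoustic model, and the required range does not depend on the durations or the features. For almost every language on a finite-state grammar, again with a wide enough range of lengths, the recognizer is identified even under coarticulation. We also prove stability and sample complexity bounds whose constants do not depend on the feature space.

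## 1 Introduction

ASR-U systems learn to transcribe from a corpus of audio and a separate corpus of text (Liu et al., 2018; Baevski et al., 2021). Wang et al. (2023) asked when such data contain enough information to determine a recognizer. They showed that it suffices for the matrix of positional unigram probabilities to have full column rank, and they derived this rank condition from the spectrum of a Markov language. Their analysis assumes that the features are quantized, that quantization loses no linguistic information, and that the phoneme boundaries are given. Yang et al. (2026) allow noisy features, but keep one observation per label. Actual systems must find the boundaries themselves, and segmentation is a main limit on their accuracy (Tseng et al., 2024). Without boundaries, even the statistics on which the theory rests are unobservable, since nobody knows which frames belong to the $i$-th phoneme.

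This paper removes all three assumptions. First, we show that the same rank condition, with an invertible transition matrix and a generic law of sentence length, identifies every segmental acoustic model of bounded duration (Theorem 1). No separation, independence or genericity condition is placed on the acoustics. Next, we treat context-dependent acoustic models on finite-state grammars (Theorem 2). In particular, for a generic language with $k$ phonemes, sentences of length at most $8k+3$ suffice, while length $k$ is necessary. We then prove finite-sample guarantees (Theorems 3 and 4). Finally, we construct synthetic languages that show why the hypotheses are needed.

## 2 Problem formulation

**General formulation.** Let $\mathbb Y$ be a set of $k\ge2$ text units, which we call phonemes. A *language* $P$ is a finitely supported probability law on nonempty strings over $\mathbb Y$, and $L$ denotes its maximal sentence length. Frames take values in a measurable space $\mathbb X$, such as a codebook or a Euclidean space.

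An *acoustic model* is a family $q=(q_a)_{a\in\mathbb Y}$ of probability measures on $\mathbb X^{\le D}=\bigsqcup_{d=0}^D\mathbb X^d$, for some finite $D$. This is a segment model (Ostendorf et al., 1996) with no parametric restriction. Frames within a segment may be dependent, different phonemes may sound alike, and a phoneme may be deleted.

Write $\mu*\nu$ for the image of $\mu\otimes\nu$ under concatenation. The laws of speech given a sentence $y=y_1\cdots y_\ell$, and of speech alone, are

$$q(y)=q_{y_1}*\cdots*q_{y_\ell},\qquad P(q)=\sum_yP(y)\,q(y).\tag{1}$$

The learner receives independent samples from $P$ and $P(q)$. It sees neither the boundaries nor the number of phonemes in an utterance. The setting with known boundaries corresponds to all durations being one.

**Definition 1.** A language $P$ is *learnable* if, for every $\mathbb X$ and all acoustic models $q,q'$ on $\mathbb X$, the equality $P(q)=P(q')$ implies $q=q'$.

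The duration bounds of $q$ and $q'$ are arbitrary and unknown. For a learnable language, the two marginals determine the joint law of speech, text and boundaries. They therefore determine the Bayes-optimal recognizer and segmenter.

**Notation.** The *duration polynomials* of $q$ are $f_a(x)=\sum_dq_a(\mathbb X^d)x^d$. We define $f(y)$ and $P(f)$ as in Eq. (1), with ordinary products, so $P(f)$ generates the law of utterance length. The norm of a signed measure is its total variation mass, and the norm of a polynomial is the sum of the norms of its coefficients. Norms and degrees of tuples are maxima over entries, and $\deg0=-\infty$. "Almost every" refers to Lebesgue measure on a probability simplex.

**Theoretical questions.** We ask three questions. *Which languages are learnable? Is the recognizer still determined when pronunciation depends on context? How fast can it be estimated?*

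## 3 Theoretical analysis

### 3.1 Learnability without boundaries: a sufficient condition

Consider an HMM with $K$ states, initial vector $\pi$, transition matrix $A$, and $K\times k$ emission matrix $B$. An *HMM language* is obtained by drawing a length from a law $w$ and, independently, generating that many phonemes from the HMM. This includes $N$-gram models.

**Assumption 1.** The matrix $A$ is invertible.

**Assumption 2.** The positional unigram matrix, whose rows are $\pi^\top A^iB$ for $0\le i<K$, has rank $k$.

Assumption 2 is the rank condition of Wang et al. (2023) and Yang et al. (2026). When the states are single phonemes, the spectral assumptions of Wang et al. imply both of ours.

**Theorem 1.** *Let $I$ be an interval of at least $16K^2+2K$ positive integers. For almost every law $w$ on $I$, every $K$-state HMM language with length law $w$ that satisfies Assumptions 1 and 2 is learnable.*

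The exceptional set depends only on $K$ and $I$. There are no exceptional acoustic models. The interval may start anywhere, so short utterances need not occur.

**Corollary 1.** *Let the states be the phonemes. Obtain $A$ by normalizing the rows of a random positive matrix, symmetric or not, whose free entries have a joint density. Draw $\pi$ independently from a density. For $w$ as in Theorem 1, the language is learnable with probability one.*

The proof of Theorem 1 goes through two conditions that involve only durations. Define

$$M_a(x,x')=\sum_yP(y)\sum_{i:\,y_i=a}f(y_{<i})(x)\,f(y_{>i})(x').\tag{2}$$

The coefficient of $x^t$ in $M_a(x,1)$ is the expected number of segments of phoneme $a$ that start after exactly $t$ frames.

**Definition 2.** A language is *rigid* if the following hold for all tuples $f,f'$ of duration polynomials.

- **(R1)** If $P(f)=P(f')$, then $f=f'$.
- **(R2)** If $h_a\in\mathbb R[x]$, $\deg h_a<\deg f_a$, and $\sum_aM_a(x,1)h_a(x)=0$, then $h=0$.

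When all durations are one, (R2) is the positional unigram rank condition.

**Lemma 1.** *Let $P$ be rigid. For each $f$ there is a constant $C=C(P,f)$ such that any two acoustic models with duration polynomials $f$ satisfy $\|q-q'\|\le C\|P(q)-P(q')\|$. In particular, $P$ is learnable.*

We prove Theorem 1 by showing that its languages are rigid. A count of parameters does not do this, because $w$ has a fixed number of coordinates while $f$ and $f'$ have arbitrarily many. Instead, suppose that counterexamples exist for a set of $w$ of positive measure. One of them can then be differentiated with respect to each $w_\ell$, and the derivatives have no larger degree than the counterexample itself. The Markov structure links these derivatives by a linear recurrence in $\ell$, which forces degrees to grow. Both the growth and the upper bound are proportional to the degree of the counterexample. That degree therefore cancels, leaving a bound on $|I|$ alone.

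### 3.2 Learnability under coarticulation

Lexical constraints and context-dependent pronunciation are usually encoded in a decoding graph (Mohri et al., 2002). Let $\mathcal G$ be a strongly connected directed multigraph with $V$ vertices, $E\ge1$ arcs and a root. A sentence is a closed walk at the root. An acoustic model assigns a law $q_a$ of bounded duration to each arc $a$, and Eq. (1) is unchanged.

For triphones, the vertices are pairs of phonemes, the arcs are the permitted triples, and the root is a pair of silences. One vertex with $k$ loops gives the setting of Section 2.

**Theorem 2.** *Let $I$ be an interval of at least $(2V-1)(8E+3)$ positive integers. For almost every law $P$ on the sentences of $\mathcal G$ with length in $I$, and for all acoustic models $q,q'$ on any feature space,*

$$P(q)=P(q')\quad\Longrightarrow\quad q(y)=q'(y)\ \text{ for every sentence }y.$$

*If $V=1$, then almost every such $P$ is rigid. In particular, for $L\ge8k+3$, almost every language on the strings of length at most $L$ is learnable.*

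Thus the joint law of speech and text is identified, and with it the recognizer. For $V>1$ the individual $q_a$ need not be. A common final frame of all arcs entering a non-root vertex can be moved to the start of all arcs leaving it, without changing any $q(y)$.

### 3.3 Finite-sample learnability

We return to the setting of Section 2.

**Theorem 3 (stability).** *Let $P$ be rigid, and let $f$ be a tuple of duration polynomials of degree at most $D$. There are $C<\infty$ and $\alpha\in(0,1]$, depending only on $(P,f,D)$, with the following property. For every $\mathbb X$, every $q$ with duration polynomials $f$, and every $q'$ with durations at most $D$,*

$$\|q-q'\|\le C\,\|P(q)-P(q')\|^\alpha.$$

*For the languages of Theorem 1, one may take $\alpha=1$ whenever all $f_a$ have the same degree.*

Let $\hat P$ be the empirical law of $n^Y$ sentences, and $\hat S$ that of $n^X$ independent utterances. Let $\mathcal Q$ be a finite class of acoustic models with durations at most $D$. For each pair $q',q''\in\mathcal Q$, take as a discriminator the set on which the density of $\hat P(q')$ exceeds that of $\hat P(q'')$. Writing $\mathcal D$ for this family of sets, define the adversarial estimator

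$$\hat q\in\arg\min_{q'\in\mathcal Q}\ \max_{Z\in\mathcal D}\ \big|\hat P(q')(Z)-\hat S(Z)\big|.\tag{3}$$

This is the minimum distance estimator of Yatracos (1985).

**Theorem 4.** *Let $P,q,\alpha$ be as in Theorem 3, let $\epsilon=\min_{q'\in\mathcal Q}\|q-q'\|$, and let $0<\delta\le1/2$. With probability at least $1-\delta$,*

$$\|\hat q-q\|\le C'\left(\epsilon+\sqrt{\frac{\log(|\mathcal Q|/\delta)}{n^X}}+\sqrt{\frac{\log(1/\delta)}{n^Y}}\right)^{\alpha},$$

*where $C'$ depends only on $(P,f,D)$. For any $[0,1]$-valued loss on a finite set of transcripts, the same bound holds for the excess risk of the Bayes decoder of $(\hat P,\hat q)$ over the true Bayes decoder.*

For a finite codebook with $|\mathbb X|\ge2$, a net of accuracy $1/n^X$ has $\log|\mathcal Q|=O(k|\mathbb X|^D\log n^X)$. When $\alpha=1$, this gives the parametric rate up to a logarithm. For continuous features, any net of the chosen class of segment laws can be used.

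## 4 Synthetic languages

We test the hypotheses by exact constructions. In each one $\mathbb X$ is a single point, so an acoustic model is given by its duration polynomials. Filling the segments with i.i.d. frames transfers the examples to any feature space.

**Singular transitions.** The text $1\,2\,2\,2\cdots$ satisfies Assumption 2 but not Assumption 1. For any length law, put $W(x)=\sum_\ell w_\ell x^{\ell-1}$. Then $P(f)=f_1W(f_2)$, which takes the same value at $(xW(x^2),x)$ and $(xW(x),x^2)$. So the rank condition alone, which suffices with boundaries, does not suffice without them.

**Deficient rank.** The two-state chain with uniform start and flip probability $1/3$ satisfies Assumption 1 but not Assumption 2. Exchanging $f_1$ and $f_2$ preserves $P(f)$.

**Exceptional length laws.** The text $1\,2\,1\,2\cdots$ satisfies both assumptions. Fix its length at any $\ell\ge2$, and let $n_1,n_2$ be the phoneme counts. The tuples $(x^{1+n_2},x)$ and $(x,x^{1+n_1})$ give the same speech. Hence "almost every" in Theorem 1 cannot be replaced by "every".

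**Short sentences.** No language with $L<k$ is learnable. Tuples of duration laws on $\{1,\dots,k\}$ have dimension $k(k-1)$, while laws of utterance length have dimension at most $Lk-1<k(k-1)$. By invariance of domain, $f\mapsto P(f)$ is not injective. The length $8k+3$ in Theorem 2 is therefore optimal up to a constant factor.

**Unbounded durations.** If durations need only have exponential tails, no language is learnable. Consider the Banach space of power series $\sum c_dx^d$ with norm $\sup_d2^d(d+1)^2|c_d|$, on which multiplication is continuous. Start from $f_a\propto\sum_{d\ge1}2^{-d}(d+1)^{-2}x^d$, label the phonemes so that phoneme 1 occurs, and follow the flow

$$\dot f_1=x(1-x)\,\partial_2P(f),\qquad \dot f_2=-x(1-x)\,\partial_1P(f).$$

The flow is nonconstant, and it preserves $P(f)$, $f_a(0)=0$ and $f_a(1)=1$. For small times it keeps all other coefficients positive.

## 5 Related works

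Liu et al. (2018) trained ASR-U systems with given boundaries. Later systems estimate the boundaries (Yeh et al., 2019; Baevski et al., 2021; Tseng et al., 2024), and Wang et al. (2024) combine a segmenter with positional unigram and skipgram matching. The closest theorems are those of Wang et al. (2023) and Yang et al. (2026), which both assume one observation per label. The syllable-level study of Wang et al. (2026) likewise cites identifiability for known boundaries. We know of no earlier identifiability theorem for unsegmented speech with arbitrary segment laws.

Nonparametric HMMs are identifiable under rank or distinctness conditions on their emissions (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016). Suherlan et al. (2026) prove a result of this kind for parametric semi-Markov models. These arguments use conditional independence of the frames given a finite hidden state, which our model lacks.

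Our proofs borrow several ideas. Differentiating a family of curves with respect to a generic equation is the method that Clemens (1986), Ein (1988) and Voisin (1996) used to exclude rational curves on generic hypersurfaces. Lemmas 2 and 3 adapt it to linear recurrences. Generating functions of positional marginals appear in trace reconstruction, where the channel is known (De et al., 2017; Nazarov and Peres, 2017). The triangular matrices in Appendix A.4 are weighted Parikh matrices (Mateescu et al., 2001), and their linearization is the calculus of Fox (1953).

## 6 Conclusion

Unpaired speech and text can determine a recognizer without boundaries, quantization or acoustic separation between phonemes. For segments of bounded duration, conditions on the language alone suffice. For HMM languages these are the familiar rank condition, invertible transitions, and generic variation in sentence length.

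## 7 Limitations

Our results concern information rather than computation. We give no efficient algorithm for Eq. (3), no analysis of gradient training, and no numerical experiments. The generator in Eq. (3) maps text to speech, unlike that of wav2vec-U. The constants in Theorems 3 and 4 are not explicit and may be very large, and those theorems cover only context-independent models.

The range of lengths in Theorem 1 exceeds that of natural sentences, and we do not know whether $O(K)$ lengths suffice. Theorem 2 does not certify any particular language. Phone models with self-loops must be truncated. Finally, we assume that speech and text come from the same language and that segments are independent given the sentence.

## References

- G. Alexandrovich, H. Holzmann, A. Leister. 2016. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.
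- E. Allman, C. Matias, J. Rhodes. 2009. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- A. Baevski, W.-N. Hsu, A. Conneau, M. Auli. 2021. Unsupervised speech recognition. *NeurIPS*.
- J. Bochnak, M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.
- H. Clemens. 1986. Curves on generic hypersurfaces. *Ann. Sci. ENS* 19.
- A. De, R. O'Donnell, R. Servedio. 2017. Optimal mean-based algorithms for trace reconstruction. *STOC*.
- L. Devroye, G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer.
- L. Ein. 1988. Subvarieties of generic complete intersections. *Invent. Math.* 94.
- R. Fox. 1953. Free differential calculus I. *Ann. Math.* 57.
- E. Gassiat, A. Cleynen, S. Robin. 2016. Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.
- D.-R. Liu, K.-Y. Chen, H.-Y. Lee, L.-S. Lee. 2018. Completely unsupervised phoneme recognition by adversarially learning mapping relationships from audio embeddings. *Interspeech*.
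- A. Mateescu, A. Salomaa, K. Salomaa, S. Yu. 2001. A sharpening of the Parikh mapping. *RAIRO Theor. Inform. Appl.* 35.
- M. Mohri, F. Pereira, M. Riley. 2002. Weighted finite-state transducers in speech recognition. *Comput. Speech Lang.* 16.
- F. Nazarov, Y. Peres. 2017. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*.
- M. Ostendorf, V. Digalakis, O. Kimball. 1996. From HMM's to segment models. *IEEE Trans. Speech Audio Process.* 4.
- B. C. Suherlan, E. Porcu, A. Maruotti. 2026. Model-based clustering of longitudinal functional data with hidden semi-Markov models. arXiv:2611.32693.
- L.-H. Tseng et al. 2024. REBORN: Reinforcement-learned boundary segmentation with iterative training for unsupervised ASR. arXiv:2402.03988.
- C. Voisin. 1996. On a conjecture of Clemens on rational curves on hypersurfaces. *J. Differential Geom.* 44.
- L. Wang, M. Hasegawa-Johnson, C. D. Yoo. 2023. A theory of unsupervised speech recognition. *ACL*.
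- L. Wang, M. Hasegawa-Johnson, C. D. Yoo. 2024. Unsupervised speech recognition with N-skipgram and positional unigram matching. *ICASSP*.
- L. Wang, K.-W. Chang, K. Kashino, D. Harwath, M. Hasegawa-Johnson, J. Glass. 2026. Unsupervised speech recognition at the syllable level. arXiv:2608.22907.
- Z. Yang, J. Barkoczi, R. Schlüter, H. Ney. 2026. Sequence-level unsupervised training in speech recognition: A theoretical study. arXiv:2603.02285.
- Y. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- C.-K. Yeh, J. Chen, C. Yu, D. Yu. 2019. Unsupervised speech recognition via segmental empirical output distribution matching. *ICLR*.

## A Proofs of theoretical results

### A.1 From durations to segment laws

Let $\mu$ be a finite signed measure on $\mathbb X^{\le d}$. For nonnegative integers $g=(g_0,\dots,g_j)$, define a measure $\mu[g]$ on $\mathbb X^j$ as follows. Restrict $\mu$ to sequences of length $j+\sum_ig_i$. Then take the marginal of the $j$ frames obtained by skipping $g_0$ frames, keeping one, skipping $g_1$, keeping one, and so on. The *skipgram polynomial* is

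$$\mu^{(j)}(z_0,\dots,z_j)=\sum_g\mu[g]\,z_0^{g_0}\cdots z_j^{g_j}.$$

It has total degree at most $d-j$ and norm at most $2^d\|\mu\|$. Its constant term is the restriction of $\mu$ to $\mathbb X^j$, and $\mu^{(0)}$ is the duration polynomial. Sorting by the number of kept frames that lie in the first factor gives

$$(\mu*\nu)^{(j)}=\sum_{i=0}^j\mu^{(i)}(z_0,\dots,z_i)\otimes\nu^{(j-i)}(z_i,\dots,z_j).\tag{4}$$

We will twice use the following *specialization* of a nonzero tuple in $\mathbb R[z_0,\dots,z_j]$, where $j\ge1$. Divide by the largest power of $z_j-1$ that divides every entry. Set $z_j=1$. Then take the coefficient of a monomial in $z_1,\dots,z_{j-1}$ that occurs in some entry. The result is a nonzero tuple of polynomials in $x=z_0$, and no entry has increased in degree.

*Proof of Lemma 1.* Put $\mu_a=q_a-q'_a$, $\eta=\|P(q)-P(q')\|$ and $\epsilon_j=\max_a\|\mu_a^{(j)}\|$. Then $\epsilon_0=0$. Since $q_a$ and $q'_a$ are nonnegative, $\mu_a$ is supported on lengths at most $\deg f_a$. Telescoping gives

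$$P(q)-P(q')=\sum_yP(y)\sum_iq(y_{<i})*\mu_{y_i}*q'(y_{>i}).$$

Apply Eq. (4) with $j\ge1$. The terms in which all $j$ kept frames lie in the middle factor sum to $\sum_aM_a(z_0,z_j)\mu_a^{(j)}$. Every other term contains some $\mu_a^{(i)}$ with $i<j$. Hence

$$\Big\|\sum_aM_a(z_0,z_j)\,\mu_a^{(j)}\Big\|\le C_1\Big(\eta+\sum_{i<j}\epsilon_i\Big),\tag{5}$$

where $C_1$ depends only on $P$ and $f$.

Consider the linear map $(H_a)\mapsto\sum_aM_a(z_0,z_j)H_a$ on real polynomials $H_a$ of total degree less than $\deg f_a$. It is injective, because a nonzero element of its kernel would specialize to a violation of (R2). Its domain is finite-dimensional, so it has a left inverse given by a real matrix depending only on $(P,f,j)$.

The same matrix is a left inverse when the coefficients are measures. So Eq. (5) gives $\epsilon_j\le C_2(\eta+\sum_{i<j}\epsilon_i)$. Induction over $j\le\deg f$ yields $\|q-q'\|\le\sum_j\epsilon_j\le C\eta$.

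Finally, for arbitrary $q,q'$, the equality $P(q)=P(q')$ implies $P(f)=P(f')$. Then $f=f'$ by (R1), and the bound gives $q=q'$. ∎

### A.2 Polynomial solutions of generic equations

**Lemma 2 (deformation).** *Let $(G_i)$ be a finite family of real polynomials in $p$ variables. Almost every probability vector $w$ has the following property. Whenever $\theta\in\mathbb R[x]^p$ satisfies $\deg\theta\le e$ and $\sum_iw_iG_i(\theta)=0$, there are $J,\xi_i\in\mathbb R[x]^p$ with*

$$\deg\xi_i\le e,\qquad J\cdot\xi_i=G_i(\theta)\quad\text{for every }i.$$

*Proof.* First let $w$ range over all real vectors, and fix $e$. The pairs $(w,\theta)$ with $\deg\theta\le e$ and $\sum_iw_iG_i(\theta)=0$ form a real algebraic set in a finite-dimensional space. Such a set is a finite union of smooth manifolds (Bochnak et al., 1998, §2.9). By Sard's theorem, the critical values of the projection to $w$ form a null set for each manifold. Discard these sets for all $e$.

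For any remaining $w$ and any solution $\theta$, the projection is a submersion at $(w,\theta)$. So for each $i$ there is a tangent vector whose $w$-component is the $i$-th basis vector. Call its $\theta$-component $-\xi_i$. Differentiating the equation gives $G_i(\theta)=J\cdot\xi_i$, with $J=\sum_{i'}w_{i'}\nabla G_{i'}(\theta)$.

The property is invariant under positive scaling of $w$. It therefore fails only on a null cone, which meets the simplex in a null set. ∎

Say that a sequence $T_1,T_2,\dots\in\mathbb R[x]$ has *type $(r,e)$*, where $r,e\ge1$, if two conditions hold. First,

$$T_\ell+\chi_1T_{\ell-1}+\dots+\chi_rT_{\ell-r}=0\qquad(\ell>r)\tag{6}$$

for polynomials $\chi_i$ with $\deg\chi_i\le\deg\chi_r=e$. Second, the $r$ shifts $(T_{\ell+i})_{\ell\ge1}$, $0\le i<r$, are linearly independent over $\mathbb R(x)$.

**Lemma 3 (degree growth).** *Let $T$ have type $(r,e)$. Suppose that $J,\xi_\ell\in\mathbb R[x]^p$ satisfy $\deg\xi_\ell\le e$ and $J\cdot\xi_\ell=T_\ell$ for $s$ consecutive values of $\ell$. Then $s<r(2p+1)$.*

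*Proof.* Suppose that $s\ge r(2p+1)$, and let the indices be $\ell_0,\dots,\ell_0+s-1$. We work over $\mathbb R(x)$. The *state* at $\ell$ of a solution of Eq. (6) is the vector of its $r$ terms starting at $\ell$. Advancing by one step multiplies the state by a companion matrix of determinant $\pm\chi_r$.

The states of $T$ at $\ell_0,\dots,\ell_0+r-1$ are independent. Otherwise, a nontrivial combination of the $r$ shifts would have a zero state. It would then vanish identically, since the recurrence can be run in both directions. In particular, $J\ne0$.

Let $\Sigma$ be the span of the vectors

$$\xi_\ell+\chi_1\xi_{\ell-1}+\dots+\chi_r\xi_{\ell-r},\qquad \ell_0+r\le\ell<\ell_0+s.$$

These have degree at most $2e$ and are annihilated by $J$, so $\dim\Sigma\le p-1$. Choose a basis of $\Sigma$ among them, and let $\Omega$ be its exterior product, with $\Omega=1$ if $\Sigma=0$. Put $Z_\ell=\xi_\ell\wedge\Omega$. Each coordinate of $Z$ is a sequence of polynomials of degree at most $(2p-1)e$, and it solves Eq. (6) on our interval.

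The kernel of $\xi\mapsto\xi\wedge\Omega$ is $\Sigma$, so $J$ factors through this map. Thus $T$ is, on the interval, a fixed linear combination of the coordinates of $Z$. It follows that the states of these coordinates at $\ell_0,\dots,\ell_0+r-1$ span $\mathbb R(x)^r$.

Choose $r$ independent states among them. Their determinant is a nonzero polynomial. Advance each by $s-2r+1$ steps, which keeps it inside the interval. The determinant is multiplied by $\pm\chi_r^{s-2r+1}$, yet its degree is still at most $r(2p-1)e$. Therefore

$$(s-2r+1)\,e\le r(2p-1)\,e.$$

Dividing by $e$ gives $s<r(2p+1)$, a contradiction. ∎

### A.3 Learnability of HMM languages

Call $\chi\in\mathbb R[x,z]$ *cornered* if $\chi(x,0)=1$ and its leading coefficient in $z$ has degree $\deg_x\chi$. Call a rational function *balanced* if it equals $\nu/\chi$ with $\chi$ cornered, $\deg_x\nu\le\deg_x\chi$ and $\deg_z\nu\le\deg_z\chi$. Its *order* is the $z$-degree of its denominator in lowest terms.

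For a nonzero polynomial, the difference between its $x$-degree and the degree of its leading coefficient in $z$ is nonnegative and additive under products. Hence products of cornered polynomials are cornered, and so are their factors after scaling. It follows that balanced functions form a ring, and that the defining conditions still hold in lowest terms.

**Lemma 4.** *Let $|I|\ge16K^2+2K$. Almost every law $w$ on $I$ has the following property. If $R=\sum_{\ell\ge1}T_\ell(x)z^\ell$ is balanced, has order at most $2K$, and depends on $x$, then $\sum_{\ell\in I}w_\ell T_\ell\ne0$.*

*Proof.* In lowest terms,

$$R=\frac{\nu_1z+\dots+\nu_rz^r}{1+\chi_1z+\dots+\chi_rz^r},\qquad1\le r\le2K,$$

and all $\nu_i,\chi_i$ have degree at most $e=\deg\chi_r$. Since $R$ depends on $x$, we have $e\ge1$.

The sequence $T$ satisfies Eq. (6). A dependence among its $r$ shifts would give $R$ a denominator of degree less than $r$ in $\mathbb R(x)[z]$. This is impossible, since by Gauss's lemma the fraction remains in lowest terms there. So $T$ has type $(r,e)$.

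Moreover, $T_\ell=G_\ell(\theta)$, where $\theta=(\nu_1,\dots,\nu_r,\chi_1,\dots,\chi_r)$ and $G_\ell$ is a polynomial depending only on $r$ and $\ell$. Choose $w$ to satisfy Lemma 2 for $(G_\ell)_{\ell\in I}$, for each $r\le2K$. If $\sum w_\ell T_\ell=0$, then Lemmas 2 and 3 with $p=2r$ give $|I|<r(4r+1)\le16K^2+2K$, a contradiction. ∎

*Proof of Theorem 1.* Take $w$ as in Lemma 4, with all entries positive. By Lemma 1 it suffices to prove rigidity.

Given $f$, put $u=Bf$, $U=\operatorname{diag}(u)$ and $\Gamma=(\mathrm{Id}-zUA)^{-1}$. By nonnegativity, $\deg u_i=\max\{\deg f_a:B_{ia}>0\}$. Since $A\mathbf1=\mathbf1$,

$$P(f)=\sum_\ell w_\ell\,\pi^\top(UA)^\ell\mathbf1.$$

Row $i$ of $\mathrm{Id}-zUA$ has $x$-degree at most $\deg u_i$. The coefficient of $z^K$ in its determinant is $\pm\det A\prod_iu_i$. By Assumption 1, the determinant is therefore cornered. Cramer's rule now gives the following fact.

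> (∗) If each $v_i\in\mathbb R[x,z]$ has $x$-degree at most $\deg u_i$ and $z$-degree at most one, then the entries of $\Gamma v$ are balanced, with common denominator $\det(\mathrm{Id}-zUA)$.

Any nonzero $h\in\mathbb R[x]^k$ can be written as $h=(x-1)^t\tilde h$ with $\tilde h(1)\ne0$. By Assumption 2,

$$\sum_{i=1}^\ell\pi^\top A^{i-1}B\,\tilde h(1)\ne0\quad\text{for some }\ell\le K.\tag{7}$$

*Condition (R1).* Let $h=f-f'\ne0$, and define $U',\Gamma'$ from $f'$. Put

$$T_\ell=\pi^\top\big[(UA)^\ell-(U'A)^\ell\big]\mathbf1=\sum_{i=1}^\ell\pi^\top(UA)^{i-1}\operatorname{diag}(Bh)\,A\,(U'A)^{\ell-i}\mathbf1.\tag{8}$$

Its generating function $R=\pi^\top(\Gamma-\Gamma')\mathbf1$ is balanced of order at most $2K$, by (∗). At $x=1$, both $U$ and $U'$ are the identity. So $T_\ell/(x-1)^t$ evaluates there to the sum in Eq. (7), and $R\ne0$. Since $R(1,z)=0$, the function $R$ depends on $x$. Lemma 4 gives $P(f)-P(f')=\sum w_\ell T_\ell\ne0$.

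*Condition (R2).* Let $h\ne0$ with $\deg h_a<\deg f_a$. By Eq. (2),

$$\sum_aM_a(x,1)h_a=\sum_\ell w_\ell T_\ell,\qquad T_\ell=\sum_{i=1}^\ell\pi^\top(UA)^{i-1}Bh.$$

The generating function is $R=\pi^\top\Gamma(zBh)/(1-z)$. It has order at most $K+1\le2K$, and it is nonzero by Eq. (7). Since $\deg(Bh)_i<\deg u_i$, fact (∗) shows that both $R$ and $xR$ are balanced. If $R$ were independent of $x$, then $xR$ could not be balanced. So Lemma 4 applies, and the sum is nonzero. ∎

We record a third consequence for later use:

$$h\ne0,\quad h(1)=0,\quad\deg h_a\le\deg f_a\ \text{ for all }a\quad\Longrightarrow\quad\sum_aM_a(x,x)h_a\ne0.\tag{9}$$

Here the sum equals $\sum w_\ell T_\ell$, where $T_\ell$ is the last expression in Eq. (8) with $U'=U$. The generating function is $\pi^\top\Gamma\,z\operatorname{diag}(Bh)\,A\,\Gamma\mathbf1$. It is balanced of order at most $2K$ by (∗), nonzero by Eq. (7), and zero at $x=1$. Lemma 4 gives Eq. (9).

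*Proof of Corollary 1.* The determinants in Assumptions 1 and 2 are rational functions of the random entries and of $\pi$. The first is nonzero at the identity matrix. The second is nonzero for the walk on a path started at an endpoint, where the positional unigram matrix is triangular with positive diagonal. A nonzero rational function vanishes only on a null set, so Theorem 1 applies almost surely. ∎

### A.4 Learnability under coarticulation

*Proof of Theorem 2.* Fix a spanning tree directed away from the root. Let $\gamma_v$ be the tree path from the root to $v$, and let $\gamma'_v$ be a shortest path from $v$ to the root. For an arc $a$ from $u$ to $v$, define the *basic sentence* $b_a=\gamma_u\,a\,\gamma'_v$. Its length is at most $2V-1$. The walk $\gamma_v\gamma'_v$ is empty if $v$ is the root. Otherwise it is the basic sentence of the last arc of $\gamma_v$.

Let $\phi$ assign elements of a group to the arcs, and extend it multiplicatively to walks. Then $\phi(b_a)\phi(\gamma_v\gamma'_v)^{-1}=\phi(\gamma_u)\phi(a)\phi(\gamma_v)^{-1}$. For a sentence $y$ whose $i$-th arc ends at $v_i$, telescoping gives

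$$\phi(y)=\prod_i\phi(b_{y_i})\,\phi(\gamma_{v_i}\gamma'_{v_i})^{-1}.\tag{10}$$

Thus $\phi(y)$ is a fixed group word in the elements $\phi(b_a)$.

For any basic sentences $b,c$, there are $8E+2$ consecutive values of $\ell$ for which both $c^{\ell-1}$ and $c^{\ell-1}b$ have length in $I$. To see this, start at $\ell-1=\lceil\min I/|c|\rceil$. The longest resulting sentence has length at most $\min I-1+(8E+3)(2V-1)\le\max I$.

Each of the first two steps below applies Lemma 2 with $w=P$ and $p=2E$, to a family of polynomials that depends only on $\mathcal G$ and $I$. We discard the two exceptional sets.

**Step 1: if $P(f)=P(f')$, then $f(b)=f'(b)$ for every basic $b$.**

Take $\theta=(f_a,f'_a)_a$ and $G_y(\theta)=f(y)-f'(y)$. Let $m$ be the largest degree of $f(c)$ or $f'(c)$ over basic sentences $c$, and fix a $c$ attaining it. Every arc lies in a basic sentence, so $\deg\theta\le m$.

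Suppose that $f(b)\ne f'(b)$. Then $m\ge1$. Consider

$$T_\ell=f(c)^{\ell-1}f(b)-f'(c)^{\ell-1}f'(b).$$

If $f(c)=f'(c)$, this sequence has type $(1,m)$. Otherwise it has type $(2,e)$ with $e=\deg f(c)+\deg f'(c)\ge m$. Since $T_\ell=G_{c^{\ell-1}b}(\theta)$, Lemma 2 supplies the hypothesis of Lemma 3 with $s=8E+2$. But Lemma 3 gives $s<2(4E+1)$, a contradiction.

**Step 2: a linear statement.**

In the word of Eq. (10), substitute $\left(\begin{smallmatrix}F_a&h_a\\0&F'_a\end{smallmatrix}\right)$ for $\phi(b_a)$. The top right entry of the result has the form $\sum_a\Lambda_{y,a}(F,F')h_a$, for fixed Laurent polynomials $\Lambda_{y,a}$. Put

$$\tau_y(F,h)=\sum_a\Lambda_{y,a}(F,\mathbf1)\,h_a.$$

We claim that if $F_a=f(b_a)$, $\deg h_a<\deg F_a$ and $\sum_yP(y)\tau_y(F,h)=0$, then $\tau_b(F,h)=0$ for every basic $b$.

We may assume $h\ne0$, so that $m=\deg F\ge1$. Choose a basic $c$ with $\deg f(c)=m$. Let $\Pi$ be a fixed monomial in $F$ that clears the denominators of $\tau_y$ for all basic sentences and all sentences with length in $I$. Take $\theta=(F,h)$ and $G_y=\Pi\tau_y$. Multiplying the $2\times2$ matrices gives $\tau_{yy'}=\tau_y+f(y)\tau_{y'}$, and therefore

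$$G_{c^{\ell-1}b}(\theta)-G_{c^{\ell-1}}(\theta)=f(c)^{\ell-1}\,\Pi\,\tau_b.$$

If $\tau_b\ne0$, the right side has type $(1,m)$. The vectors $\xi_{c^{\ell-1}b}-\xi_{c^{\ell-1}}$ from Lemma 2 then contradict Lemma 3. This proves the claim.

When $V=1$, we have $b_a=a$ and $\tau_y=\sum_if(y_{<i})h_{y_i}$. Steps 1 and 2 are then exactly (R1) and (R2), so $P$ is rigid.

**Step 3: the speech laws of all sentences agree.**

Let $P(q)=P(q')$. For measurable sets $S_1,\dots,S_j\subseteq\mathbb X$, define an upper triangular matrix by

$$\rho(\mu)_{i,i'}=\mu^{(i'-i)}(z_i,\dots,z_{i'})(S_{i+1}\times\dots\times S_{i'}),\qquad0\le i\le i'\le j.$$

By Eq. (4), $\rho(\mu*\nu)=\rho(\mu)\rho(\nu)$. For a probability measure, the diagonal entries are nonzero duration polynomials, so $\rho(\mu)$ is invertible over $\mathbb R(z_0,\dots,z_j)$.

Suppose that $q(b)\ne q'(b)$ for some basic $b$. Take the smallest $j$ for which $q(b)^{(j)}\ne q'(b)^{(j)}$ for some basic $b$. By Step 1, $j\ge1$. Rectangles determine a measure, so we can choose $S_1,\dots,S_j$ that detect the difference. Let $\Delta_y$ be the top right entry of $\rho(q(y))-\rho(q'(y))$. Then $(\Delta_{b_a})_a\ne0$, while $\sum_yP(y)\Delta_y=0$.

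Pairs $(Z,Z')$ of invertible upper triangular matrices that differ only in the top right entry form a group. The identity $Z_1Z_2-Z'_1Z'_2=(Z_1-Z'_1)Z_2+Z'_1(Z_2-Z'_2)$ shows that

$$(Z,Z')\longmapsto\begin{pmatrix}Z_{00}&Z_{0j}-Z'_{0j}\\0&Z_{jj}\end{pmatrix}$$

is a homomorphism on this group. By the minimality of $j$, the group contains $(\rho(q(b)),\rho(q'(b)))$ for every basic $b$. Apply Eq. (10) to $\phi(a)=(\rho(q_a),\rho(q'_a))$. With $F_a=f(b_a)$, we obtain for every sentence $y$

$$\Delta_y=\sum_a\Lambda_{y,a}\big(F(z_0),F(z_j)\big)\,\Delta_{b_a}.\tag{11}$$

Specialize $(\Delta_{b_a})_a$ as in Appendix A.1, obtaining $h\ne0$ with $\deg h_a\le\deg F_a-j<\deg F_a$. Since $F_a(1)=1$, Eq. (11) shows that the same operations take $\Delta_y$ to $\tau_y(F,h)$. Hence $\sum_yP(y)\tau_y(F,h)=0$ and $\tau_{b_a}(F,h)=h_a$. Step 2 now gives $h=0$, a contradiction.

So $q(b)=q'(b)$ for all basic $b$. By Eq. (10), $\rho(q(y))=\rho(q'(y))$ for every sentence $y$, every $j$ and all sets $S_i$. Thus $q(y)=q'(y)$. ∎

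### A.5 Finite-sample learnability

*Proof of Theorem 3.* We use the Łojasiewicz inequality (Bochnak et al., 1998, §2.6). It states that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le C|g_2|^\alpha$ for some $C$ and some $\alpha\in(0,1]$. By (R1), it gives

$$\|f'-f\|\le C\,\|P(f')-P(f)\|^\alpha\tag{12}$$

for all tuples $f'$ of duration polynomials of degree at most $D$.

Let $f'$ be the tuple of $q'$, and put $\eta=\|P(q)-P(q')\|\le2$. Then $\|P(f')-P(f)\|\le\eta$. Form $q''$ by giving each duration its probability under $f$ and using the conditional law of $q'$ given that duration. Where this conditional law is undefined, use that of $q$. Then $\|q''-q'\|=\|f-f'\|\le C\eta^\alpha$. Telescoping gives $\|P(q'')-P(q)\|\le\eta+LC\eta^\alpha$. Lemma 1, applied to $q$ and $q''$, completes the bound.

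Now let $P$ be as in Theorem 1, and suppose that every $f_a$ has degree $m$. If Eq. (12) fails for $\alpha=1$, there are $f^n\ne f$ with

$$\|P(f^n)-P(f)\|\,/\,\|f^n-f\|\to0.$$

Compactness and (R1) imply $f^n\to f$. Along a subsequence, $(f^n-f)/\|f^n-f\|$ converges to some $h\ne0$. We have $h(1)=0$, and differentiating $P$ at $f$ gives $\sum_aM_a(x,x)h_a=0$. All coefficients of $h$ in degrees above $m$ are nonnegative.

By Assumption 2, each phoneme occurs with positive probability among the first $K\le L$ positions. So every $M_a(x,x)$ has degree exactly $(L-1)m$ and a positive leading coefficient. If $\deg h>m$, the top coefficient of $\sum_aM_a(x,x)h_a$ would be positive. Hence $\deg h\le m$, which contradicts Eq. (9). So Eq. (12) holds with $\alpha=1$. ∎

*Proof of Theorem 4.* Condition on the text. The minimum distance inequality (Devroye and Lugosi, 2001, Theorem 6.3) states that

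$$\|\hat P(\hat q)-P(q)\|\le3\min_{q'\in\mathcal Q}\|\hat P(q')-P(q)\|+4\zeta,\qquad\zeta=\max_{Z\in\mathcal D}|\hat S(Z)-P(q)(Z)|.$$

For every $q'$, we have $\|\hat P(q')-P(q')\|\le\|\hat P-P\|$ and $\|P(q')-P(q)\|\le L\|q'-q\|$. Therefore

$$\|P(\hat q)-P(q)\|\le3L\epsilon+4\|\hat P-P\|+4\zeta.$$

By Hoeffding's inequality with a union bound, and by McDiarmid's inequality, each of the following holds with probability at least $1-\delta/2$:

$$\zeta\le\sqrt{\frac{\log(4|\mathcal Q|^2/\delta)}{2n^X}},\qquad\|\hat P-P\|\le\sqrt{\frac{|\operatorname{supp}P|}{n^Y}}+\sqrt{\frac{2\log(2/\delta)}{n^Y}}.$$

Theorem 3 now gives the bound on $\|\hat q-q\|$.

The joint laws of speech and text under $(\hat P,\hat q)$ and $(P,q)$ differ in norm by at most $\|\hat P-P\|+L\|\hat q-q\|$. The risk of any decoder differs between the two laws by at most half of this quantity. The excess risk of the estimated Bayes decoder is therefore at most the whole quantity. Since $\|\hat P-P\|\le2\|\hat P-P\|^\alpha$, enlarging $C'$ finishes the proof. ∎
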